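# Universal mixed selectivity with threshold neurons: being ready for every rule switch takes order $N^{3/2}$ randomly connected cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigotti et al. (2010) proposed that randomly connected neurons give an attractor network the mixed selectivity it needs for tasks that it has not yet encountered. We determine how many neurons this universality requires. Mental states and events are arbitrary binary patterns on $N$ neurons each. One fixed layer of threshold neurons must support every scheme of at most $P$ fixed points and one-step transitions. For $4\le P\le N^2$ and large $N$, the number of independent, identically distributed neurons needed is of order $N^{3/2}+PN/\log(2+P/\sqrt N)$. Gaussian weights and thresholds achieve this order, and no other distribution improves it. Being ready for every switch between two rules therefore costs as much, up to a constant, as being ready for every task with $\sqrt N$ conditions. For $P\ge\sqrt N$, no designed layer saves more than a constant factor. For smaller tasks design saves at most a factor of order $\log N$, and for $P=4$ it does save a factor of order $\sqrt{\log N}$. We also obtain the order for random layers when patterns must differ in at least $b\le N/4$ neurons. The results do not address basins of attraction.

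**Keywords:** mixed selectivity, rule-based behavior, attractor network, random connectivity, lower bounds

## INTRODUCTION

An animal that learns a new rule must do so largely with the neurons it already has. In prefrontal cortex many of these neurons respond to nonlinear combinations of task variables, and such mixed selectivity enlarges the set of responses available to a linear readout (Rigotti et al., 2013). How large must a population be if it is to contain, in advance, the combinations that any future task will need?

Rigotti et al. (2010) introduced a model in which this question can be made precise. Rules are fixed points of a recurrent network, and events drive transitions between them. An event that exchanges two rules creates an exclusive-OR problem, which is solved by adding randomly connected neurons (RCNs). For random uncorrelated patterns, the authors showed that one RCN in three solves a given problem of this kind. Their simulations indicated that the number of RCNs grows linearly with the number of states and transitions. They concluded that random connectivity is not much less efficient than careful design. They also predicted that mixed selectivity is *pre-existent* and *universal*: it should serve future mental states, whatever patterns come to represent them.

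Those estimates concern one task, chosen independently of the random connections. Here we take universality literally and require one layer to serve all tasks of a given size at once. We find the exact order of the number of random neurons needed, for tasks with up to $N^2$ conditions. For small tasks with unrestricted patterns the layer must be about $\sqrt N$ times larger than its input, and design can change this only by a logarithmic factor. Beyond $\sqrt N$ conditions, Gaussian connectivity is within a constant factor of the best possible layer of threshold neurons.

## RESULTS

### UNIVERSAL LAYERS: THE FRAMEWORK

The network has $N$ recurrent neurons with activity $\xi\in\{\pm1\}^N$ and $N$ external neurons with activity $h\in\{\pm1\}^N$. A *layer* consists of $K$ threshold neurons with fixed connections from both populations. The recurrent neurons read all three populations through plastic synapses (see Methods).

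A *scheme* specifies state patterns, a spontaneous external pattern, and event-driven transitions. Each state and each transition counts as one *condition*. A scheme has *resolution* $b$ if any two of its state patterns, and any two of its external patterns, differ in at least $b$ neurons. Resolution $b=1$ is no restriction.

A layer is **$(P,b)$-universal** if every scheme with at most $P$ conditions and resolution $b$ can be implemented by choosing only the plastic synapses and the thresholds of the recurrent neurons. The simplest context-dependent scheme is the *rule switch*: two states that are exchanged by one event. It has four conditions.

Throughout, $N$ is sufficiently large, $4\le P\le N^2$ and $1\le b\le N/4$. The letters $c,C$ denote positive absolute constants, which may change from line to line. We set

$$\alpha=\sqrt{\frac b{2N}},\qquad K_0=\frac N\alpha+\frac{PN}{\log(2+P\alpha)}.\tag{1}$$

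### THE NUMBER OF RANDOM NEURONS NEEDED FOR UNIVERSALITY

**Theorem 1.**

*(a) A layer of $K\ge CK_0$ RCNs with Gaussian weights and thresholds is $(P,b)$-universal with probability at least $1-2e^{-N}$.*

*(b) A layer of $K\le cK_0$ neurons drawn independently from any one distribution of threshold neurons is $(P,b)$-universal with probability at most $e^{-N/40}$.*

Part (b) allows sparse connectivity, heavy-tailed or correlated weights within a neuron, and any mixture of cell types. The theorem gives the following orders.

| Patterns | Task size | Random neurons needed |
|---|---|---|
| unrestricted | $4\le P\le\sqrt N$ | $N^{3/2}$ |
| unrestricted | $\sqrt N\le P\le N^2$ | $PN/\log(2+P/\sqrt N)$ |
| $b$ a fixed fraction of $N$ | $4\le P\le N^2$ | $PN/\log P$ |

The exponent $3/2$ has a simple origin. A threshold neuron distinguishes two typical states at Hamming distance $b$ with probability at most $2\alpha$. To support every switch between these states, the set of neurons that distinguish them must be different for each of exponentially many events. That set must therefore carry about $N$ bits, although it contains only about $\alpha K$ neurons.

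### CAREFUL DESIGN SAVES AT MOST A LOGARITHMIC FACTOR

The same obstruction applies to layers that are not random.

**Theorem 2.** *Every $(P,b)$-universal layer satisfies*

$$K\ge cK_0\quad\text{if }P\alpha\ge1,\qquad\qquad K\ge\frac{cK_0}{\log(2/(P\alpha))}\quad\text{if }P\alpha<1 .$$

*These bounds hold even if only schemes with two mental states must be implemented.*

Thus Gaussian RCNs are optimal up to a constant when $P\alpha\ge1$. This conclusion does not extend to the smallest tasks, because neurons that share their weights and have evenly spaced thresholds can outperform independent neurons.

**Theorem 3.** *There is a $(4,1)$-universal layer with at most $CN^{3/2}/\sqrt{\log N}$ neurons.*

### SPARSE RESPONSES INCREASE THE COST

Define the coding level $f$ of a distribution of neurons as the probability that a neuron drawn from it is active for a uniformly random input.

**Corollary 4.** *Let $0<f\le1/2$. If $K\le cN^{3/2}/\big(f\sqrt{\log(1/f)}\big)$ neurons are drawn independently from a distribution with coding level $f$, the layer is $(4,1)$-universal with probability at most $e^{-N/40}$.*

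This parallels the approximate $1/f$ growth that Rigotti et al. (2010) observed numerically for individual tasks.

### WHY GAUSSIAN CONNECTIONS ARE ENOUGH

A layer implements a scheme whenever its responses to the inputs of that scheme are linearly independent. The difficulty in Theorem 1(a) is to obtain independence for all sets of inputs simultaneously. Tightly clustered sets are rarely split by an RCN, but there are relatively few of them. Widely spread sets are numerous, but are easily split.

We show that one quantity, essentially a harmonic mean of the distances within the set, controls both effects. It bounds from below the probability that an RCN breaks a given linear relation, and it bounds from above the number of bits needed to describe the set. This gives $K\le C(N/\alpha+PN)$.

The logarithm in Eq. 1 needs a second idea. A set that is expensive to describe contains many inputs whose responses can be reversed separately by small changes of the weights. An RCN whose threshold lies close to many of these inputs is unlikely to satisfy any prescribed linear relation. Complete proofs are given in the Appendix.

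## DISCUSSION

### OTHER RESULTS ON RANDOMLY CONNECTED NEURONS

Barak et al. (2013) analyzed how RCNs increase the dimensionality of a given set of combinations of stimuli and contexts. Becchetti et al. (2026) study the rank of random features, including threshold features, for a given set of inputs with a prescribed angular separation. We claim nothing new for a single fixed set. For comparison, Lemma 3 below implies that one fixed scheme needs on average at most $50P/\alpha$ RCNs. For a rule switch this is $O(\sqrt N)$, against order $N^{3/2}$ for all rule switches together. Our lower bounds therefore do not contradict the linear scaling reported by Rigotti et al. (2010).

### OTHER APPROACHES BASED ON DESIGNED UNITS

Networks built for one particular automaton can be much smaller than the automaton (Alon et al., 1991; see also Cotteret et al., 2024). Their weights depend on the task, so they are not universal in our sense.

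The closest result that holds uniformly over inputs is that of Bshouty and Mazzawi (2009) on zero-one matrices in which every $P$ columns are independent. It implies that $O(PN/\log P)$ units suffice if each unit may compute an *arbitrary* Boolean function. For unrestricted patterns, our theorems show that threshold neurons match this order when $N^{1/2+\epsilon}\le P\le N^2$, for any fixed $\epsilon>0$. They fall short by a polynomial factor when $P\le N^{1/2-\epsilon}$.

Several ingredients of our proofs are classical. The entropy count comes from coin weighing (Erdős and Rényi, 1963), and the block argument of Lemma 2 from Peres (2004). Conditioning on the rows that determine a linear relation is standard for random matrices (Komlós, 1967). Kane and Williams (2016) obtained an exponent $3/2$ for depth-two threshold circuits computing an explicit function. They too combine a linear counting bound with the $N^{-1/2}$ sensitivity of threshold gates.

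### WHAT REMAINS OPEN

The best designed $(4,1)$-universal layer has between $cN^{3/2}/\log N$ and $CN^{3/2}/\sqrt{\log N}$ neurons, and we have not closed this gap. Our constants are not optimized, and the results are asymptotic. We impose the exact conditions for fixed points and transitions, as in Figure A7 of Rigotti et al. (2010). The lower bounds remain valid if basins of attraction are also required, but the upper bounds guarantee neither basins nor a particular learning margin.

### CONCLUSION

In this model one random layer can supply the mixed selectivity for every task of a given size. If mental states may be arbitrarily similar, the layer must grow faster than the network that it serves. For tasks with between $\sqrt N$ and $N^2$ conditions, no fixed layer of threshold neurons does better by more than a constant factor.

## METHODS: DETAILS OF THE MODEL

### NETWORK AND SCHEMES

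Put $D=2N$, and call $x=(\xi,h)\in\{\pm1\}^D$ an *input*. The layer responds with $\eta_k(x)=\operatorname{sgn}(a_k\cdot x-\theta_k)$, for $k=1,\dots,K$, where $\operatorname{sgn}0=-1$. The next activity of recurrent neuron $i$ is the sign of

$$I_i(x)=J_i\cdot x+J_i'\cdot\eta(x)-\vartheta_i .$$

A scheme with spontaneous pattern $h^0$ requires $(\xi,h^0)\mapsto\xi$ for each of its states. Each transition requires $(\xi,h)\mapsto\xi'$, where $h\ne h^0$ and $\xi,\xi'$ are states, possibly equal. No input occurs in two conditions.

### GAUSSIAN RCNs

The weights are independent Gaussians with mean zero and variance $1/D$. The threshold is an independent standard Gaussian. This last choice departs from Rigotti et al. (2010), who use a fixed threshold. With threshold zero, no number of RCNs could implement the switch between $\xi$ and $-\xi$ driven by $-h^0$.

We can write $\eta(x)=\operatorname{sgn}(u_x\cdot w)$, where $w$ is standard Gaussian in $\mathbb R^{D+1}$ and $u_x=(x,-\sqrt D)/\sqrt{2D}$ is a unit vector. Define

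$$\delta(x,y)=\sqrt{d_H(x,y)/D}\in[0,1],$$

where $d_H$ is Hamming distance. Distinct inputs of a scheme satisfy $\delta\ge\alpha\ge D^{-1/2}$.

Since $u_x\cdot u_y=1-\delta^2$, the component of $u_y$ orthogonal to $u_x$ has length at least $\delta(x,y)$. Hence, for $x\ne y$, every interval $I$ and $0<\varepsilon\le1$,

$$\Pr(u_y\cdot w\in I\mid u_x\cdot w)\le\frac{|I|}{2\delta(x,y)},\qquad \frac\varepsilon2\le\Pr(|u_x\cdot w|<\varepsilon)\le\varepsilon.\tag{2}$$

### TWO PUBLISHED RESULTS USED IN THE PROOFS

* **Erdős (1945).** Given $j\ge1$ nonzero real numbers, at most $\binom j{\lfloor j/2\rfloor}\le2^j/\sqrt j$ of their subsets have any prescribed sum.
* **Warren (1968).** If $M\ge L$, then $M$ real polynomials of degree at most two in $L$ variables have at most $(8eM/L)^L$ sign patterns in $\{\pm1\}^M$.

## APPENDIX

### CONSTRAINTS IMPOSED BY TWO SIMILAR MENTAL STATES

For two states $\xi\ne\xi'$, let $\Delta_k(h)=1$ if $\eta_k(\xi,h)\ne\eta_k(\xi',h)$, and $\Delta_k(h)=0$ otherwise.

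**Lemma 1.** *Suppose that $A\ne B$ are sets of $q$ external patterns with $\sum_{h\in A}\Delta(h)=\sum_{h\in B}\Delta(h)$. Then some scheme with states $\xi,\xi'$, external patterns in $A\cup B$, and at most $4q$ conditions cannot be implemented.*

*Proof.* Remove the common elements of $A$ and $B$, and take $h^0\in A$. Require the patterns in $A$ to preserve both states and those in $B$ to exchange them. After possibly renaming the states, there is an $i$ with $\xi_i=1$ and $\xi'_i=-1$. The difference $I_i(\xi,h)-I_i(\xi',h)$ must be positive on $A$ and negative on $B$.

Changing $\xi'$ to $\xi$ changes the current to neuron $k$ of the layer by an amount independent of $h$. Therefore $\eta_k(\xi,h)-\eta_k(\xi',h)=2s_k\Delta_k(h)$ for a fixed sign $s_k$. The difference above is thus an affine function of $\Delta(h)$. Its sums over $A$ and $B$ are equal, a contradiction. ∎

Partition the recurrent neurons into $s=\lfloor N/b\rfloor$ blocks of size at least $b$. Let $\xi$ be a uniformly random pattern that is constant on each block. Obtain $\xi'$ by reversing one uniformly chosen block.

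**Lemma 2.** *For every threshold neuron and every $h$, $\Pr_{\xi,\xi'}(\Delta(h)=1)\le2\alpha$.*

*Proof.* The response is a threshold function $F$ of the block signs $z_1,\dots,z_s$. After changing the signs of some variables, $F$ is nondecreasing in each. Reversing $z_j$ then changes $F$ with probability $\mathbb E[Fz_j]$. The required probability is

$$\frac1s\,\mathbb E\Big[F\sum_jz_j\Big]\le\frac1{\sqrt s}\le2\alpha.\qquad∎\tag{3}$$

A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{\pm1\}^N$. Greedy selection therefore gives a set $H$ of at least $e^{N/8}$ external patterns with mutual Hamming distances at least $N/4\ge b$.

#### Arbitrary layers: proof of Theorem 2

By Lemma 2 we can fix $\xi,\xi'$, at Hamming distance at least $b$, such that the average of $\Delta_k(h)$ over $k$ and $h\in H$ is at most $2\alpha$. Let $q=\lfloor P/4\rfloor$, let $A$ be a uniformly random $q$-element subset of $H$, and put $Y=\sum_{h\in A}\Delta(h)$.

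For a universal layer, Lemma 1 shows that $Y$ determines $A$. The entropy of $Y$ is then at least $q\log(|H|/q)\ge qN/10$.

A nonnegative integer variable with mean $t$ has entropy at most that of the geometric distribution, $\Gamma(t)=\log(1+t)+t\log(1+1/t)$. This function is increasing and concave. Subadditivity of entropy gives

$$qN/10\le\sum_k\Gamma(\mathbb EY_k)\le K\,\Gamma(P\alpha).$$

If $P\alpha\ge1$, then $\Gamma(P\alpha)\le C\log(2+P\alpha)$ and $K_0\le CPN/\log(2+P\alpha)$. If $P\alpha<1$, then $\Gamma(P\alpha)\le CP\alpha\log(2/(P\alpha))$ and $K_0\le3N/\alpha$. Both bounds follow. ∎

#### Independent neurons: proofs of Theorem 1(b) and Corollary 4

For a neuron drawn from the given distribution, put $p(h)=\Pr(\Delta(h)=1)$. Suppose that $\xi,\xi'$ have been fixed so that the average of $p$ over $H$ is at most $\bar p$. We claim that

$$K\le\frac N{160\,\bar p}\quad\Longrightarrow\quad\Pr\big(\text{the layer is }(4,b)\text{-universal}\big)\le e^{-N/40}.\tag{4}$$

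The set $H_0=\{h\in H:p(h)\le2\bar p\}$ contains at least half of $H$. Reveal the neurons one at a time. Neuron $k$ splits $H_{k-1}$ according to the value of $\Delta_k$. Let $F_k$ be the fraction with $\Delta_k=1$, and let $H_k$ be the larger part. Then $|H_k|\ge e^{-2F_k}|H_{k-1}|$.

Neuron $k$ is independent of $H_{k-1}\subseteq H_0$, so the conditional mean of $F_k$ is at most $2\bar p$. Since $0\le F_k\le1$, the conditional mean of $e^{F_k}$ is at most $e^{4\bar p}$. Consequently

$$\Pr\Big(\sum_kF_k\ge N/20\Big)\le e^{4\bar pK-N/20}\le e^{-N/40}.$$

Outside this event, $|H_K|\ge\frac12e^{N/8-N/10}\ge2$. Two patterns then have the same vector $\Delta$, and Lemma 1 with $q=1$ proves Eq. 4.

Lemma 2 allows $\bar p=2\alpha$. This proves Theorem 1(b) when $P\alpha<1$, and Theorem 2 covers $P\alpha\ge1$.

For Corollary 4, take $b=1$ and let $H$ be the whole cube. Average the expression in Eq. 3 over $h$ and over the neuron. The result is $(2f/N)\,\mathbb E[Z\mid F=1]$, where $Z=\sum_jz_j$ is a sum of $N$ independent signs. For $t>0$, Jensen's inequality gives

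$$e^{t\,\mathbb E[Z\mid F=1]}\le f^{-1}\mathbb Ee^{tZ}\le f^{-1}e^{Nt^2/2}.$$

Thus $\mathbb E[Z\mid F=1]\le\sqrt{2N\log(1/f)}$, and Eq. 4 applies with $\bar p=2f\sqrt{2\log(1/f)/N}$. ∎

### THE NUMBER OF GAUSSIAN RCNs: PROOF OF THEOREM 1(a)

Let $K\ge C_1K_0$. The constant $C_1\ge1$ is chosen last, and no other constant depends on it. In this section distances are measured by $\delta$.

Call a set $T$ of inputs *admissible* if $2\le|T|\le P$ and its mutual distances are at least $\alpha$. Call it *bad* if its response vectors $\eta(x)$ are linearly dependent, but those of every proper subset are independent. If no admissible set is bad, the inputs of every scheme have independent responses. The weights $J'_i$ can then produce any desired currents, and the layer is universal.

#### The probability that one RCN breaks a linear relation

For admissible $T$ and coefficients $\lambda_x$ that are all nonzero, put

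$$g(w)=\sum_{x\in T}\lambda_x\operatorname{sgn}(u_x\cdot w),\qquad\pi=\inf_\lambda\Pr(g\ne0).$$

Define also

$$V(x)=\sum_{y\in T\setminus\{x\}}\frac1{\delta(x,y)},\qquad\sigma=\sum_{x\in T}\frac1{V(x)}.$$

Both $\pi$ and $\sigma$ depend on $T$, and $\alpha\le\sigma\le2$.

**Lemma 3.** $\pi\ge\sigma/50$.

*Proof.* Fix $x$, put $\varepsilon_x=1/(8V(x))$, and write $w=tu_x+w^\perp$ with $w^\perp\perp u_x$. Let $A_x$ be the event that $0<|t|<\varepsilon_x$ and that $|u_y\cdot w^\perp|>2\varepsilon_x$ for all other $y\in T$. By Eq. 2 and the independence of $t$ and $w^\perp$,

$$\Pr(A_x)\ge\frac{\varepsilon_x}2\big(1-2\varepsilon_xV(x)\big)=\frac3{64V(x)}.$$

On $A_x$, the input $x$ is the unique minimizer of $|u_y\cdot w|$. The events $A_x$ are therefore disjoint. The reflection $t\mapsto-t$ preserves $A_x$ and the Gaussian measure, and reverses only the response to $x$. It changes $g$ by $\pm2\lambda_x$, so $g\ne0$ on at least half of $A_x$. Summing over $x$ proves the lemma. ∎

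Suppose that $T$ is bad and $|T|=p$. Then some $p-1$ neurons determine its linear relation up to scale, and all its coefficients are nonzero. Every other neuron must satisfy $g=0$.

We have $K/P\ge N/\log(2+N^2)$. For large $N$ this gives

$$P\log(eK/P)\le\frac K{1000\sqrt D},\qquad\text{and so}\qquad\binom K{p-1}\le e^{K/(1000\sqrt D)}.\tag{5}$$

Condition on the $p-1$ chosen neurons, and use $\pi\ge\sigma/50\ge1/(50\sqrt D)$. We obtain

$$\Pr(T\text{ is bad})\le\binom K{p-1}(1-\pi)^{K-p+1}\le e^{-\pi K/4}\le e^{-\sigma K/200}.\tag{6}$$

#### Counting sets of inputs

We will give each admissible $T$ a self-delimiting binary description of length $\ell(T)$, with lists preceded by their lengths in unary. Kraft's inequality gives $\sum_Te^{-\ell(T)}\le1$. It is therefore enough to find an event $\mathcal E$ of probability at least $1-e^{-N}$ such that

$$\Pr(T\text{ is bad and }\mathcal E)\le e^{-\ell(T)-N}\quad\text{for every admissible }T.\tag{7}$$

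The term $N$ will always be absorbed using $\sigma K\ge\alpha K\ge C_1N$.

An input at Hamming distance $d\ge1$ from a known input can be described with $Cd\log(eD/d)$ bits. Since $\delta^2\log(e/\delta^2)\le C\delta^{3/2}$, it follows that, for $\gamma\ge D^{-1/2}$,

$$\text{an input within distance }\gamma\text{ of a known input costs at most }CD\gamma^{3/2}\text{ bits}.\tag{8}$$

Join two points of $T$ when their distance is at most $\beta$, and call the connected components *$\beta$-clusters*. Put $\Lambda=P+1/\alpha$.

**Lemma 4.** *Let $0<\beta\le1$.*

*(a) At most $\sigma\big(1/\alpha+P/(j\beta)\big)$ of the $\beta$-clusters contain $j$ or more points.*

*(b) Given one root in each $\beta$-cluster, $T$ can be described with $C\sigma\Lambda D\sqrt\beta$ bits, plus $C$ bits per root.*

*Proof.* A point in a cluster of size $k\ge j$ has $V(x)\le k/\alpha+P/\beta$. That cluster contributes at least $(1/\alpha+P/(j\beta))^{-1}$ to $\sigma$, which proves (a).

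For (b), build a spanning tree of each cluster by adding edges in order of increasing length. For $\gamma\le1$, the number of edges with length in $(\gamma/2,\gamma]$ is at most the number of $(\gamma/2)$-clusters. By (a), this is at most $2\sigma\Lambda/\gamma$. A depth-first traversal describes the shapes of the trees with $C$ bits per vertex. Describe each edge using Eq. 8. Summing $C\sigma\Lambda D\sqrt\gamma$ over $\gamma=\beta,\beta/2,\dots$ gives the bound. ∎

#### Small tasks

Let $M_0$ be a large absolute constant, fixed by the requirements on $Q$ below, and suppose that $P\alpha\le M_0$. Then $K\ge cC_1\Lambda D$.

With $\beta=1$ there is one cluster, whose root costs $D$ bits. Since $\sigma\Lambda\ge1$, Lemma 4 gives

$$\ell(T)\le C\sigma\Lambda D\le(C/C_1)\,\sigma K.$$

For large $C_1$, Eq. 6 implies Eq. 7, with $\mathcal E$ the certain event.

#### Large tasks: inputs that can be controlled separately

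From now on $P\alpha>M_0$. Let $Q$ be the largest power of two with $Q^{200}\le P\alpha$. The choice of $M_0$ lets us assume that $Q$ exceeds any required absolute constant. Since $P\le N^2$,

$$D\ge Q^{100},\qquad\sigma P\ge P\alpha\ge Q^{200},\qquad\Lambda\le2P,\qquad K\ge\frac{cC_1PD}{\log Q}.\tag{9}$$

**Lemma 5.** *Every admissible $T$ has a subset $R$, possibly empty, with the following properties.*

*(a) The mutual distances in $R$ exceed $1/Q$. For each $x\in R$ there is a vector $v_x$ with*

$$u_x\cdot v_x=1,\qquad|v_x|\le Q,\qquad\sum_{y\in T\setminus\{x\}}\frac{|u_y\cdot v_x|}{\delta(x,y)}\le\frac{2P}{Q^{18}}.$$

*(b) Given $R$, the set $T$ can be described with $C\sigma PD/\sqrt Q$ bits.*

*Proof.* Let $E$ be the span of the eigenvectors of $\sum_{y\in T}u_yu_y^{\mathsf T}$ whose eigenvalues exceed $P/Q^{40}$. The trace is at most $P$, so $\dim E\le Q^{40}$.

Choose one root in each $(1/Q)$-cluster. Call a root *heavy* if its cluster has more than $Q^2$ points. Call a root $x$ *flat* if it is not heavy and the Euclidean distance from $u_x$ to $E$ is less than $1/Q$. Let $R$ consist of the remaining roots.

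(a) Distinct roots are more than $1/Q$ apart. For $x\in R$, let $r_x$ be the component of $u_x$ orthogonal to $E$, and put $v_x=r_x/|r_x|^2$. The first two properties follow at once.

Since $v_x\perp E$, we have $\sum_y(u_y\cdot v_x)^2\le P/Q^{38}$. The Cauchy–Schwarz inequality gives $\sum_y|u_y\cdot v_x|\le P/Q^{19}$. Points outside the cluster of $x$ thus contribute at most $P/Q^{18}$ to the required sum. Points inside it contribute at most $Q^3/\alpha\le P/Q^{18}$.

(b) By Lemma 4(a) there are at most $2\sigma PQ$ roots, of which at most $2\sigma P/Q$ are heavy. We write the heavy roots in full.

Suppose that there are $n\ge1$ flat roots. For each of them, let $z_x$ consist of the first $D$ coordinates of the projection of $\sqrt{2D}\,u_x$ onto $E$. Then $|x-z_x|^2<2D/Q^2$. The matrix with rows $z_x$ is a product of an $n\times Q^{40}$ matrix and a $Q^{40}\times D$ matrix. Perturb these factors slightly, so that the product has no zero entry and the strict inequalities still hold.

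The $nD$ entries are quadratic polynomials in $Q^{40}(n+D)$ variables. Apply Warren's bound, or the trivial bound if there are more variables than entries. The matrix of signs can be described with

$$CQ^{40}(n+D)\log\big(2\min(n,D)\big)\le CQ^{40}\big(n\sqrt D+D\sqrt n\big)\le C\sigma PD/Q$$

bits. The last step uses $n\le2\sigma PQ$ and Eq. 9.

Each flat root differs from $\operatorname{sgn}z_x$ in at most $2D/Q^2$ coordinates. By Eq. 8, all the corrections cost at most $CnDQ^{-3/2}\le C\sigma PD/\sqrt Q$ bits. All roots are now known, and Lemma 4(b) with $\beta=1/Q$ completes the description. ∎

Set $\varepsilon=Q^6/P$. For a set $G$ of $n\ge1$ inputs, define

$$S(w)=\{x\in G:|u_x\cdot w|<\varepsilon\}.$$

If the mutual distances in $G$ are at least $\beta$, Eq. 2 gives $\mathbb E|S|\ge n\varepsilon/2$ and $\mathbb E|S|^2\le n\varepsilon+(n\varepsilon)^2/\beta$. The Paley–Zygmund inequality yields

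$$\Pr\big(|S|>n\varepsilon/4\big)\ge\frac{\min(n\varepsilon,\beta)}{32}.\tag{10}$$

**Lemma 6.** *Let $G\subseteq R$. For every choice of nonzero coefficients on $T$ and every $j\ge1$,*

$$\Pr(g\ne0)\ge\frac16\Big(\Pr(S\ne\emptyset)-\frac{8n\varepsilon}{Q^6}\Big),\qquad\Pr(g=0,\ |S|\ge j)\le\frac5{\sqrt j}+\frac{8n\varepsilon}{Q^6}.$$

*Proof.* We ignore the null set on which some $u_y\cdot w$ equals $0$ or $\pm\varepsilon$. Put $L=Q^6$. Call $w$ *regular* if $|S(w)|\le L$ and every $x\in S(w)$ satisfies both of the following:

1. $|v_x\cdot w|\le1/(\varepsilon L)$.
2. For every $y\in T\setminus\{x\}$, the number $u_y\cdot w$ is farther than $\varepsilon L|u_y\cdot v_x|$ from $\{-\varepsilon,0,\varepsilon\}$.

Markov's inequality gives $\Pr(|S|>L)\le n\varepsilon/Q^6$. Now condition on a value of $u_x\cdot w$ in $(-\varepsilon,\varepsilon)$. The second moment of $v_x\cdot w$ is at most $Q^2$, so condition 1 fails with probability at most $(Q\varepsilon L)^2\le Q^{-6}$. By Eq. 2 and Lemma 5(a), condition 2 fails with probability at most $3\varepsilon L\cdot2P/Q^{18}=6/Q^6$. Summing over $x\in G$, we find that $w$ is irregular with probability at most $8n\varepsilon/Q^6$.

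Fix a nonempty $S_0\subseteq G$. Let $Z$ be the set of regular $w$ with $S(w)=S_0$ and $g(w)=0$. For $U\subseteq S_0$, define on $Z$ the map

$$F_U(w)=w-\varepsilon\sum_{x\in U}\operatorname{sgn}(u_x\cdot w)\,v_x .$$

For any $y\in T$, condition 2 shows that the terms with $x\ne y$, taken together, cannot move $u_y\cdot w$ across $0$ or $\pm\varepsilon$. If $y\in U$, its own term moves it from $(0,\varepsilon)$ to $(-\varepsilon,0)$, or conversely. Hence $w'=F_U(w)$ has $S(w')=S_0$, and exactly the responses in $U$ are reversed. In particular,

$$g(w')=2\sum_{x\in U}\lambda_x\operatorname{sgn}(u_x\cdot w').\tag{11}$$

The original signs can be recovered from $w'$ and $U$, so $F_U$ is an injective piecewise translation. Its displacement $t$ satisfies $|t|\le\varepsilon LQ\le1$ and $|t\cdot w|\le1$. The Gaussian density at $w'$ is therefore at least $e^{-3/2}>1/5$ times that at $w$. It follows that $\Pr(F_UZ)\ge\Pr(Z)/5$.

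If $U$ has one element, Eq. 11 shows that $g\ne0$ on $F_UZ$. Thus

$$\Pr(w\text{ is regular},\ S=S_0)\le6\Pr(g\ne0,\ S=S_0).$$

Summing over $S_0$ proves the first inequality.

For a fixed $w'$, Erdős's bound shows that Eq. 11 holds for at most a fraction $|S_0|^{-1/2}$ of the sets $U$. Averaging $\Pr(F_UZ)$ over $U$ gives $\Pr(Z)\le5|S_0|^{-1/2}\Pr(S=S_0)$. Summing over $|S_0|\ge j$ proves the second inequality. ∎

#### Large tasks: completing the count

Let $n_*=\lceil P/Q^2\rceil$, so that $Q^4\le n_*\varepsilon\le2Q^4$. For $\beta\in\{1/Q,2/Q,4/Q,\dots,1\}$, a *test set at scale $\beta$* is a set $G$ of $n_*$ inputs with mutual distances at least $\beta$. Call a neuron *rich* for $G$ if $|S(w)|>n_*\varepsilon/4$. By Eq. 10, this has probability at least $\beta/32$.

Let $\mathcal E$ be the event that every test set, at every scale $\beta$, has at least $\beta K/64$ rich neurons. There are at most $e^{3PD/Q^2}$ pairs $(G,\beta)$. Chernoff's inequality and Eq. 9 give

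$$\Pr(\mathcal E\text{ fails})\le\exp\Big(\frac{3PD}{Q^2}-\frac K{256Q}\Big)\le e^{-N}.$$

Fix an admissible $T$, and take $R$ from Lemma 5. We verify Eq. 7 in two cases.

*Case 1: $n=|R|<n_*$.* Here $n\varepsilon\le Q^4$, so $\min(n\varepsilon,1/Q)\ge n\varepsilon/Q^5$. Equation 10 and Lemma 6, applied with $G=R$, give

$$\pi\ge cn\varepsilon/Q^5=cnQ/P.$$

This also holds when $n=0$. Write $R$ in full, and use Lemmas 3 and 5(b). Then

$$\ell(T)\le CnD+\frac{C\sigma PD}{\sqrt Q}\le\frac{C\pi PD}{\sqrt Q}\le\frac C{C_1}\,\pi K.$$

Equation 6 now implies Eq. 7 for large $C_1$.

*Case 2: $|R|\ge n_*$.* Let $\beta$ be the largest scale at which $R$ contains a test set, and fix such a set $G$. A maximal subset of $R$ with mutual distances at least $2\beta$ has fewer than $n_*$ points. Every other point of $R$ is within $2\beta$ of one of them.

Write these centers in full, each followed by the points assigned to it. By Eq. 8 this costs at most $Cn_*D+CPD\beta^{3/2}\le C\beta PD$ bits. Together with Lemma 5(b) and Eq. 9, this gives

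$$\ell(T)\le C\Big(\beta+\frac\sigma{\sqrt Q}\Big)PD\le\frac C{C_1}\big(\beta K\log Q+\sigma K\big).\tag{12}$$

Suppose that $T$ is bad and that $\mathcal E$ holds. Choose $|T|-1$ neurons that determine the linear relation. Equation 5 gives $P\le\beta K/1000$, so at least $k=\lceil\beta K/128\rceil$ of the other neurons are rich for $G$. All of them satisfy $g=0$.

Conditionally on any fixed set of determining neurons, the other neurons are independent. By Lemma 6 with $j=Q^4/4$, each is rich and satisfies $g=0$ with probability at most $26/Q^2$. A union bound over both sets of neurons gives

$$\Pr(T\text{ is bad and }\mathcal E)\le e^{\beta K/1000}\Big(\frac{eK}k\cdot\frac{26}{Q^2}\Big)^k\le e^{\beta K/1000}\Big(\frac CQ\Big)^k\le e^{-c\beta K\log Q}.$$

The geometric mean of this bound and Eq. 6 is at most $e^{-c(\beta K\log Q+\sigma K)}$. By Eq. 12, this implies Eq. 7 for large $C_1$.

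Summing Eq. 7 over $T$ and adding the probability that $\mathcal E$ fails proves Theorem 1(a). ∎

### A DESIGNED LAYER FOR ALL RULE SWITCHES: PROOF OF THEOREM 3

It suffices to make the vectors $(1,x,\eta(x))$ independent for any four distinct inputs.

Vertices of the cube are extreme points. An affine relation among at most four of them must therefore express the crossing of two chords. Comparing coordinates shows that both chords change the same coordinates and, being distinct, cross at their midpoints. The four inputs thus form a rectangle

$$x,\quad x+2s,\quad x+2t,\quad x+2s+2t,$$

where $s,t\in\{0,\pm1\}^D$ are nonzero and have disjoint supports. The relation has coefficients proportional to $(1,-1,-1,1)$. It is broken by any neuron that is active at exactly one corner.

Let $M=\lceil C_2D/\log D\rceil\le D$, where $C_2$ is a large constant. Draw $a_1,\dots,a_M$ independently and uniformly from $\{\pm1\}^D$. With probability tending to one, they have two properties.

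*(i) Every input satisfies $\sum_j(a_j\cdot x)^2\le8D^2$.* Indeed, $\mathbb E\exp\big((a_j\cdot x)^2/(4D)\big)\le\sqrt2$. The total failure probability is at most $2^D2^{M/2}e^{-2D}$.

*(ii) For all $s,t$ as above, at least $M/16$ indices satisfy $a_j\cdot s\ne0$ and $a_j\cdot t\ne0$.* Call a nonzero vector in $\{0,\pm1\}^D$ short if its support has at most $\sqrt D$ elements, and long otherwise. For two short vectors that are equal or have disjoint supports, both products are nonzero with probability at least $1/4$. There are $e^{O(\sqrt D\log D)}$ such pairs. By Chernoff's inequality, with probability tending to one, each pair has at least $M/8$ successful indices.

A long vector is orthogonal to $a_j$ with probability at most $D^{-1/4}$. The probability that some long vector is orthogonal to $M/32$ or more of the $a_j$ is at most $3^D2^MD^{-M/128}$, which tends to zero for large $C_2$. These two estimates imply (ii).

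Fix vectors with both properties, and put $B=23D/\sqrt M$. The layer consists of the neurons

$$\operatorname{sgn}\big(a_j\cdot x-k+\tfrac12\big),\qquad1\le j\le M,\quad k\in\mathbb Z,\quad|k|\le B.$$

Their number is at most $M(2B+1)\le CN^{3/2}/\sqrt{\log N}$.

Consider any rectangle. By (i), at most $32D^2/B^2<M/16$ indices give a projection of absolute value greater than $B$ at some corner. By (ii), some other index has $a_j\cdot s\ne0$ and $a_j\cdot t\ne0$. The projection on this $a_j$ has a unique maximum over the four corners, and its value is an integer $k$ with $|k|\le B$. The neuron $(j,k)$ is active at that corner only. ∎

## REFERENCES

Alon, N., Dewdney, A. K., and Ott, T. J. (1991). Efficient simulation of finite automata by neural nets. *J. ACM* 38, 495–514.

Barak, O., Rigotti, M., and Fusi, S. (2013). The sparseness of mixed selectivity neurons controls the generalization–discrimination trade-off. *J. Neurosci.* 33, 3844–3856.

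Becchetti, L., Russo, M., and Skorupinski, R. (2026). Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855.

Bshouty, N. H., and Mazzawi, H. (2009). On parity check (0,1)-matrix over $\mathbb Z_p$. *Electron. Colloq. Comput. Complex.* TR09-067.

Cotteret, M., Greatorex, H., Ziegler, M., and Chicca, E. (2024). Vector symbolic finite state machines in attractor neural networks. *Neural Comput.* 36. arXiv:2212.01196.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Am. Math. Soc.* 51, 898–902.

Erdős, P., and Rényi, A. (1963). On two problems of information theory. *Publ. Math. Inst. Hung. Acad. Sci.* 8, 229–243.

Kane, D. M., and Williams, R. (2016). Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. *Proc. 48th ACM STOC*. arXiv:1511.07860.

Komlós, J. (1967). On the determinant of (0,1) matrices. *Studia Sci. Math. Hungar.* 2, 7–21.

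Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

Rigotti, M., Barak, O., Warden, M. R., Wang, X.-J., Daw, N. D., Miller, E. K., and Fusi, S. (2013). The importance of mixed selectivity in complex cognitive tasks. *Nature* 497, 585–590.

Rigotti, M., Ben Dayan Rubin, D., Wang, X.-J., and Fusi, S. (2010). Internal representation of task rules by recurrent dynamics: the importance of the diversity of neural responses. *Front. Comput. Neurosci.* 4, 24.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Am. Math. Soc.* 133, 167–178.
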